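# On the convergence of an inexact Gauss-Newton trust-region method with simple bounds: a short proof, and a correction in the underdetermined case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence analysis of Porcelli's inexact Gauss-Newton trust-region method for bound-constrained least squares. Suppose that the Jacobian is Lipschitz continuous and has full rank at a zero-residual limit point. One argument yields q-superlinear convergence for vanishing forcing terms, and q-quadratic convergence for forcing terms of the order of the residual. It covers all square and overdetermined problems. It covers underdetermined problems when feasible points near the limit point have a feasible nearest zero, in particular when the limit point is interior. The original underdetermined theorem has no such restriction, and we show that it is false. We also characterize when the projected steps are eventually taken and converge q-superlinearly.

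**Keywords:** bound-constrained least squares, inexact Gauss-Newton methods, trust-region methods, local convergence, nonisolated solutions.

## 1 Introduction

We consider the problem

$$\min_{x\in\Omega}\ \theta(x)=\tfrac12\|\Theta(x)\|^2,\qquad \Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{BCLS}$$

where $\Theta:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. The bounds satisfy $l<u$ and may be infinite. Following Coleman and Li [4], a point $x\in\Omega$ is stationary when $D(x)\nabla\theta(x)=0$, where $D(x)=\operatorname{diag}(|v_1(x)|,\dots,|v_n(x)|)$ and

$$v_i(x)=\begin{cases}x_i-u_i&\text{if }(\nabla\theta(x))_i<0,\ u_i<\infty,\\ x_i-l_i&\text{if }(\nabla\theta(x))_i\ge0,\ l_i>-\infty,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

Macconi, Morini and Porcelli [10, 11] studied trust-region methods for (BCLS) based on projected Gauss-Newton steps. Porcelli [12] introduced an inexact variant, `ITREBO`, which computes the steps by the Conjugate Gradient (CG) method. The main result of [12] asserts fast convergence to any zero-residual limit point at which $J$ has full rank. It is stated as Theorem 3.2 there for $m\ge n$ and as Theorem 3.3 for $m\le n$. Its proof takes ten local lemmas and treats the two cases separately, the second by means of an auxiliary infinite Gauss-Newton sequence. All our references to [12] are to the report version.

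Related results are known for projected Levenberg-Marquardt methods. Kanzow, Yamashita and Fukushima [9] proved quadratic convergence by assuming an error bound on a full neighbourhood of a solution; see [8] for inexact projections. Behling et al. [3] observed that this bound forces all nearby zeros of $\Theta$ to be feasible. Under weaker conditions, R-linear convergence is proved in [2, 3]. The work closest to our argument is by Drusvyatskiy and Lewis [6, Theorem 4.4]. Using metric regularity, they show for $C^2$ constraints with independent gradients that projecting onto the linearized constraints approximates the nearest-point projection to second order.

This paper has two aims. The first is a simpler proof. We compare the CG step directly with the step to the nearest zero of $\Theta$, as [6] does for exact steps. The Lagrange multiplier rule then gives both the error bound and the accuracy of the step in a few lines, for all $m$ and $n$. A single monotone quantity gives convergence of the whole sequence. No auxiliary sequence, metric regularity theorem or lemma from [12] is used. The passage from contraction of a distance to a rate for the iterates goes back to [14], and trapping the iterates by a telescoping bound is familiar from [1].

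The second aim is to correct the statement. We recover [12, Theorem 3.2] in full, and also the global result [12, Theorem 3.1]. **We do not prove [12, Theorem 3.3] as stated, because it is false when $m<n$ and the limit point is on the boundary.** In that case convergence may be only linear, or may fail altogether (Examples 3.1 and 3.2). The obstruction is the one identified in [3] for Levenberg-Marquardt methods: nearby zeros may be infeasible. We prove the theorem under Assumption 4 below, which holds automatically if $m\ge n$ or the limit point is interior. Theorem 3.3 below shows that an asymptotic form of this assumption is necessary and sufficient for the projected steps to be eventually taken and to converge q-superlinearly.

Norms are Euclidean, $h_k$ stands for $h(x_k)$, and $d(x,A)$ is the distance from $x$ to a set $A$. The projection $P_\Omega$ onto $\Omega$ is nonexpansive. We write

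$$\mathcal Z=\{z\in\mathbb R^n:\Theta(z)=0\},\qquad \mathcal S=\mathcal Z\cap\Omega .$$

## 2 Description of the method

We recall the method of [12]. At $x_k\in\Omega$, with radius $\Delta_k$, the model is $m_k(p)=\frac12\|\Theta_k+J_kp\|^2$. With $d_k=-D_k\nabla\theta_k$, the generalized Cauchy step is

$$p_k^C=\operatorname{argmin}\{m_k(p):\ p\in\operatorname{span}\{d_k\},\ \|p\|\le\Delta_k,\ x_k+p\in\Omega\}.\tag{2}$$

The CG method, started from zero and applied to $J_k^TJ_kp=-J_k^T\Theta_k$, generates

$$p_k^{(j)}=\operatorname*{argmin}_{p\in\mathcal K_j}m_k(p),\qquad \mathcal K_j=\operatorname{span}\{(J_k^TJ_k)^iJ_k^T\Theta_k:0\le i<j\}\subseteq\operatorname{Range}J_k^T.\tag{3}$$

Given a forcing term $\eta_k$, as in [5], let $p_k^I$ be the first of these iterates such that

$$\|\nabla m_k(p_k^I)\|\le\eta_k\|J_k^T\Theta_k\|.\tag{4}$$

It exists: once $\mathcal K_{j+1}=\mathcal K_j$, the vector $\nabla m_k(p_k^{(j)})$ lies in $\mathcal K_j$ and is orthogonal to $\mathcal K_j$, so it is zero.

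If all CG iterates up to and including $p_k^I$ have norm at most $\Delta_k$, the trust-region step is $p_{tr}=p_k^I$. Otherwise $p_{tr}$ is the point at which the polygonal CG path leaves the trust region [13]. Steps are tested by the ratios

$$\rho_c(p)=\frac{\theta_k-m_k(p)}{\theta_k-m_k(p_k^C)},\qquad \rho_\theta(p)=\frac{\theta_k-\theta(x_k+p)}{\theta_k-m_k(p)}.\tag{5}$$

**Algorithm 2.1:** `ITREBO`, iteration $k$

Input: $x_k\in\Omega$, $\Delta_k\ge\Delta_{min}>0$, $0\le\eta_k\le\eta_{max}<1$, and $\beta_1,\beta_2,\delta\in(0,1)$.

1. Compute $p_{tr}$.
2. Set $\bar p_{tr}=P_\Omega(x_k+p_{tr})-x_k$.
3. Compute $p_k^C$.
4. If $\rho_c(\bar p_{tr})\ge\beta_1$, set $p_k=\bar p_{tr}$. Otherwise set $p_k=tp_k^C+(1-t)\bar p_{tr}$, for any $t\in(0,1]$ such that $\rho_c(p_k)\ge\beta_1$.
5. If $\rho_\theta(p_k)\ge\beta_2$, set $x_{k+1}=x_k+p_k$ and choose $\Delta_{k+1}\ge\Delta_{min}$ and $\eta_{k+1}\in[0,\eta_{max}]$. Otherwise replace $\Delta_k$ by $\delta\Delta_k$ and return to Step 1.

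The choice $t=1$ is always admissible in Step 4. Every trial step satisfies $\|p_k\|\le\Delta_k$ and $x_k+p_k\in\Omega$.

## 3 Convergence analysis

Let $\{x_k\}$ be generated by Algorithm 2.1. As in [12], we suppose that no iterate is stationary, so that $\Theta_k\neq0$. Assumptions 1–3 are those of [12].

**Assumption 1** *For some $r>0$, all points within distance $r$ of an iterate lie in an open, bounded, convex set $L$, on which $J$ is Lipschitz continuous with constant $2\gamma$.*

**Assumption 2** *$\chi=\sup_{x\in L}\|J(x)\|$ is finite.*

All limit points of $\{x_k\}$ then lie in $L$, and for $x,y\in L$,

$$\|\Theta(y)-\Theta(x)\|\le\chi\|y-x\|,\qquad\|\Theta(y)-\Theta(x)-J(x)(y-x)\|\le\gamma\|y-x\|^2.\tag{6}$$

The global result follows from the standard Cauchy decrease argument, cf. [4, 10]. We include it for completeness.

**Theorem 3.1** *Let Assumptions 1 and 2 hold. Then each iteration ends after finitely many trials, and $\{\theta_k\}$ is decreasing. Moreover:*

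*i) every limit point of $\{x_k\}$ is stationary;*

*ii) if one limit point lies in $\mathcal S$, then $\Theta_k\to0$, so all of them do;*

*iii) an interior limit point at which $J$ has full row rank lies in $\mathcal S$.*

*Proof.* Let $\bar x\in\Omega\cap L$ be nonstationary, say $v_i(\bar x)(\nabla\theta(\bar x))_i\ne0$. Then $v_i$ is continuous at $\bar x$. Hence there are $M,\mu>0$ and a neighbourhood $U$ of $\bar x$ such that, for $x_k\in U$,

$$\|\nabla\theta_k\|\le M,\qquad\|d_k\|\le M,\qquad-\nabla\theta_k^Td_k=\sum_j|v_j(x_k)|(\nabla\theta_k)_j^2\ge\mu .$$

By (1), $x_k+td_k\in\Omega$ for $0\le t\le1/M$. Take $0<\bar\Delta\le\min\{1,r,\mu/(\chi^2M)\}$ and $t=\min\{\Delta_k,\bar\Delta\}/M$. Then $td_k$ is admissible in (2), and Step 4 gives

$$\theta_k-m_k(p_k)\ge\beta_1\big(t\mu-\tfrac12\chi^2M^2t^2\big)\ge c\min\{\Delta_k,\bar\Delta\},\qquad c=\frac{\beta_1\mu}{2M}.\tag{7}$$

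For $\Delta_k\le\bar\Delta$, (6) gives $\theta(x_k+p_k)-m_k(p_k)=O(\Delta_k^2)$, uniformly for $x_k\in U$. After decreasing $\bar\Delta$, every trial with $\Delta_k\le\bar\Delta$ is therefore accepted. So each iteration with $x_k\in U$ terminates, and

$$\theta_k-\theta_{k+1}\ge\beta_2c\min\{\Delta_{min},\delta\bar\Delta\}.$$

The choice $\bar x=x_k$ proves the first two claims. Since $\theta\ge0$, only finitely many iterates lie in $U$, which proves i). Monotonicity gives ii). At an interior point $D$ is nonsingular, so stationarity means $J^T\Theta=0$, and iii) follows. □

We now turn to the local analysis.

**Assumption 3** *$\{x_k\}$ has a limit point $x^*\in\mathcal S$, and $\operatorname{rank}J(x^*)=\min\{m,n\}$.*

Fix a ball $B\subseteq L$ centred at $x^*$, and $\nu>0$, such that on $B$ the Jacobian has full rank and its nonzero singular values are at least $1/\nu$. For $x\in B$ and $w\in\operatorname{Range}J(x)^T$ we then have

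$$\|w\|\le\nu\|J(x)w\|\le\nu^2\|J(x)^TJ(x)w\|,\qquad w=J(x)^T\lambda\ \text{ for some }\lambda\text{ with }\|\lambda\|\le\nu\|w\|.\tag{8}$$

The next assumption is the one missing from [12].

**Assumption 4** *$d(x,\mathcal S)=d(x,\mathcal Z)$ for all $x\in\Omega$ sufficiently close to $x^*$.*

**Lemma 3.1** *Let Assumptions 1–3 hold. Then Assumption 4 holds if all zeros of $\Theta$ near $x^*$ are feasible. In particular, it holds if $m\ge n$ or $x^*\in\operatorname{int}\Omega$.*

*Proof.* A zero $z$ nearest to $x$ satisfies $\|z-x^*\|\le2\|x-x^*\|$. This proves the first claim, and with it the interior case. If $m\ge n$, then by (8) and (6) every zero $z\in B$ satisfies

$$\|z-x^*\|\le\nu\|J(x^*)(z-x^*)\|\le\nu\gamma\|z-x^*\|^2,$$

so $x^*$ is an isolated zero. □

### 3.1 The inexact step and the nearest zero

Let $z_k$ be any point of the closed set $\mathcal Z$ nearest to $x_k$, and put

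$$e_k=\|z_k-x_k\|,\qquad\text{so that}\qquad 0<e_k\le\|x_k-x^*\|.$$

From now on, the constants in $O(\cdot)$ do not depend on $k$. All points at which we apply (6) or (8) are within $O(\|x_k-x^*\|)$ of $x^*$, so they lie in $B$ when $x_k$ is close to $x^*$.

We use the Lagrange multiplier rule in the following form. If $z$ minimizes a $C^1$ function $f$ on $\mathcal Z$ and $J(z)$ has full row rank, then $\nabla f(z)\in\operatorname{Range}J(z)^T$.

**Lemma 3.2** *Let Assumptions 1–3 hold and put $\alpha=2\nu\chi$. If $x_k$ is sufficiently close to $x^*$, then the first trial of iteration $k$ has $p_{tr}=p_k^I$, and*

$$\|p_k^I\|\le\alpha e_k,\qquad \frac{e_k}{2\nu}\le\|\Theta_k\|\le\chi e_k,\tag{9}$$

$$\|x_k+p_k^I-z_k\|=O\big((\eta_k+e_k)e_k\big).\tag{10}$$

*Proof.* By (6), $\|\Theta_k\|\le\chi e_k$. By (3), every CG iterate $p$ lies in $\operatorname{Range}J_k^T$ and satisfies $\|\Theta_k+J_kp\|\le\|\Theta_k\|$. So (8) gives

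$$\|p\|\le\nu\|J_kp\|\le2\nu\|\Theta_k\|\le\alpha e_k .$$

Near $x^*$ this is less than $\Delta_{min}$, and hence $p_{tr}=p_k^I$.

The vector $h=z_k-x_k$ lies in $\operatorname{Range}J(z_k)^T$. For $m\ge n$ this range is $\mathbb R^n$; for $m<n$ apply the multiplier rule to $f(z)=\frac12\|z-x_k\|^2$. Thus, by (8),

$$h=J(z_k)^T\lambda,\qquad\|\lambda\|\le\nu e_k.\tag{11}$$

Put $w=J_k^T\lambda$. The Lipschitz continuity of $J$ gives $\|w-h\|\le2\gamma\nu e_k^2$, and (6) gives $\|\Theta_k+J_kh\|\le\gamma e_k^2$. Therefore

$$w-h=O(e_k^2),\qquad\Theta_k+J_kw=O(e_k^2).\tag{12}$$

Now apply (8) to $w$ and to $p_k^I-w$, both of which lie in $\operatorname{Range}J_k^T$. First,

$$e_k\le\nu\|J_kw\|+O(e_k^2)\le\nu\|\Theta_k\|+O(e_k^2),$$

which completes (9) for small $e_k$. Second, by (4) and (12),

$$\|p_k^I-w\|\le\nu^2\big\|\nabla m_k(p_k^I)-J_k^T(\Theta_k+J_kw)\big\|\le\nu^2\chi^2\eta_ke_k+O(e_k^2).$$

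Since $w-h=O(e_k^2)$, this is (10). □

### 3.2 Convergence of the iterates and its rate

We can now prove the main theorem. Its case $m\ge n$ is [12, Theorem 3.2].

**Theorem 3.2** *Let Assumptions 1–3 hold. If $m<n$ and $x^*\notin\operatorname{int}\Omega$, let Assumption 4 hold as well. If $\eta_k\to0$, then $x_{k+1}=P_\Omega(x_k+p_k^I)$ for all large $k$, and $x_k\to x^*$ q-superlinearly. If $\eta_k=O(\|\Theta_k\|)$, the convergence is q-quadratic.*

*Proof.* By Theorem 3.1 ii), $\eta_k\to0$ under either hypothesis. By Lemma 3.1, Assumption 4 holds in all cases, so for $x_k$ near $x^*$ we may take $z_k\in\mathcal S$. Then (10) gives

$$\epsilon_k:=\frac{d(x_k+p_k^I,\mathcal S)}{e_k}=O(\eta_k+e_k).\tag{13}$$

In particular,

$$\epsilon_k\to0\quad\text{along every subsequence of }\{x_k\}\text{ converging to }x^*.\tag{14}$$

*Acceptance.* Consider such a subsequence, and put $y_k=P_\Omega(x_k+p_k^I)$ and $\bar p_k=y_k-x_k$. The projection is nonexpansive and fixes $x_k$ and every point of $\mathcal S$. Hence

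$$\|\bar p_k\|\le\alpha e_k,\qquad d(y_k,\mathcal S)\le\epsilon_ke_k .$$

By (6),

$$\|\Theta(y_k)\|\le\chi\epsilon_ke_k,\qquad\|\Theta_k+J_k\bar p_k\|\le\chi\epsilon_ke_k+\gamma\alpha^2e_k^2,$$

and both quantities are $o(\|\Theta_k\|)$ by (9). For $p=\bar p_k$, the numerators in (5) are therefore eventually positive and the denominators lie in $(0,\theta_k]$. Thus

$$\rho_c(\bar p_k)\ge1-\frac{m_k(\bar p_k)}{\theta_k}\to1,\qquad\rho_\theta(\bar p_k)\ge1-\frac{\theta(y_k)}{\theta_k}\to1,$$

and $\bar p_k$ is eventually accepted at the first trial.

The subsequence was arbitrary. So there are $\tau>0$ and $k_0$ such that, whenever $k\ge k_0$ and $\|x_k-x^*\|<\tau$, we have $x_{k+1}=y_k$ and

$$e_{k+1}\le\epsilon_ke_k\le\tfrac12e_k,\qquad\|x_{k+1}-x_k\|\le\alpha e_k\le2\alpha(e_k-e_{k+1}).\tag{15}$$

*Convergence.* Put $V_k=\|x_k-x^*\|+2\alpha e_k$. By (15), $V_{k+1}\le V_k$ whenever $k\ge k_0$ and $V_k<\tau$. Also $\liminf V_k=0$, because $V_k\le(1+2\alpha)\|x_k-x^*\|$ and $x^*$ is a limit point. So $V_k$ falls below $\tau$ at some $k\ge k_0$, is nonincreasing from then on, and tends to zero. Hence $x_k\to x^*$, and (15) holds for all large $k$.

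*Rate.* Summing the bound on the steps in (15) from $k+1$ onwards gives

$$\|x_{k+1}-x^*\|\le2\alpha e_{k+1}\le2\alpha\epsilon_k\|x_k-x^*\|.$$

By (14), the convergence is q-superlinear. If $\eta_k=O(\|\Theta_k\|)$, then (9) and (13) give $\epsilon_k=O(e_k)=O(\|x_k-x^*\|)$, so it is q-quadratic. □

### 3.3 Underdetermined problems with a boundary solution

Nothing in this subsection is needed for Theorem 3.2. We show that Assumption 4 cannot be dropped.

In both examples $m=1$, $n=2$ and $\Omega=\{(a,b):b\ge0\}$. Since $m=1$, the first CG iterate is $-\Theta_kJ_k^T/\|J_k\|^2$, and it solves the normal equations exactly. The examples therefore apply to every forcing sequence, including $\eta_k\equiv0$.

**Example 3.1 (linear convergence).** Let the parameters of Algorithm 2.1 be arbitrary. Choose $c>0$ so small that $q=c^2/(1+c^2)$ satisfies $1-q^2\ge\beta_1$, and let

$$\Theta(a,b)=a+cb .$$

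Suppose that $x_k=(a,0)$ with $0<a\le\Delta_{min}$. Then $D_k\nabla\theta_k=(a,0)\ne0$ and $p_k^C=(-a,0)$, so $m_k(p_k^C)=0$. Moreover,

$$p_{tr}=p_k^I=-\frac{a}{1+c^2}(1,c),\qquad P_\Omega(x_k+p_k^I)=(qa,0).$$

The projected step has $\rho_c=1-q^2\ge\beta_1$ and $\rho_\theta=1$, so it is accepted. Starting from $x_0=(\Delta_{min},0)$, we obtain

$$x_k=q^kx_0 .$$

Assumptions 1–3 hold with $x^*=0$, but the convergence is only linear. This contradicts [12, Theorem 3.3].

The gap is in the proof of [12, Lemma 3.8]. That proof constructs an unprojected Gauss-Newton sequence and shows that its limit is a zero of $\Theta$. It then treats this limit as a point of $\mathcal S$, although its feasibility has not been established. In Example 3.1 the limit is the infeasible zero $x_k+p_k^I$.

**Example 3.2 (no convergence).** Let $\Delta_{min}=4$, and choose $\kappa\in(0,\frac14)$ with $\kappa^2<\min\{\beta_1,1-\beta_2\}$. Put $a_k=(-1)^k(1+2^{-k})$, so that $2<|a_k-a_{k+1}|<4$. Let $\psi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Define

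$$\Theta(a,b)=f(a)+b,\qquad f(a)=\sum_{k\ge0}\kappa^{k+1}\,\frac{a-a_{k+1}}{a_k-a_{k+1}}\,\psi\big(2^{k+2}(a-a_k)\big).$$

The terms have disjoint supports that avoid $\pm1$, and their $C^2$ norms are $O((4\kappa)^k)$. Hence $f\in C^2$, and

$$f(\pm1)=0,\qquad f(a_k)=\kappa^{k+1},\qquad g_k:=f'(a_k)=\frac{\kappa^{k+1}}{a_k-a_{k+1}} .$$

At $x_k=(a_k,0)$ the Cauchy step is $(a_{k+1}-a_k,0)$, with model value zero. The projected CG step has

$$\rho_c=1-(1+g_k^2)^{-2}\le2g_k^2<\beta_1 .$$

Step 4 may therefore take $t=1$. The Cauchy step is then accepted, because $\rho_\theta=1-\kappa^2>\beta_2$. So $x_k=(a_k,0)$, $k\ge0$, is a run of the method. It satisfies Assumptions 1–3 at each of its two limit points $(\pm1,0)$, and it does not converge.

Our last result identifies exactly when the local behaviour asserted in [12] occurs.

**Theorem 3.3** *Let Assumptions 1–3 hold and let $\eta_k\to0$. The following are equivalent:*

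*i) $x_{k+1}=P_\Omega(x_k+p_k^I)$ for all large $k$, and $x_k\to x^*$ q-superlinearly;*

*ii) $d(x_k,\mathcal S)/d(x_k,\mathcal Z)\to1$ along every subsequence converging to $x^*$.*

*Proof.* Assume i). Superlinear convergence gives $\|x_k-x^*\|=(1+o(1))\|x_{k+1}-x_k\|$. Nonexpansiveness and (10) give $\|x_{k+1}-x_k\|\le\|p_k^I\|=(1+o(1))e_k$. Hence

$$e_k\le d(x_k,\mathcal S)\le\|x_k-x^*\|\le(1+o(1))e_k,$$

which is ii).

Assume ii). Along a subsequence converging to $x^*$, let $s_k$ be a point of $\mathcal S$ nearest to $x_k$. Then $\|s_k-x_k\|=(1+o(1))e_k$, and in particular $\|s_k-z_k\|=O(e_k)$. Both $s_k$ and $z_k$ are zeros of $\Theta$, so (11) and (6) give

$$(z_k-x_k)^T(s_k-z_k)=\lambda^TJ(z_k)(s_k-z_k)=O(e_k^3).$$

Consequently,

$$\|s_k-z_k\|^2=\|s_k-x_k\|^2-e_k^2-2(z_k-x_k)^T(s_k-z_k)=o(e_k^2).$$

Together with (10), this proves (14). The q-superlinear part of the proof of Theorem 3.2 uses Assumption 4 only through (14), so i) follows. □

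In Example 3.1 the ratio in ii) equals $\sqrt{1+c^2}$ for every $k$.
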